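# Source Separation with Side Information Under a Shared Gaussian Mixture Prior: Optimal Low-Noise Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we study the separation of two independent sources from $m$ noisy linear measurements of their sum and noisy side information on each, when the two source and side information pairs have the same distribution. This is a natural model for the two sides of a painted panel, yet it violates the known conditions for reliable separation under finite Gaussian mixture models (GMMs). We determine the best performance over shared Gaussian mixtures whose components leave an innovation of rank $r$ with variances bounded below, for $m\ge 2r$.

With $K$ components and $m\ge r+3$, the least mean-squared error at noise variance $\sigma^2$ is of order $1/K+\sigma^2$. Continuous mixtures with a regular parametrization meet a topological obstruction. Among them, error $O(\sigma^2)$ is attainable exactly when $m-2r$ is at least $0,2,2,1$ for $r\equiv0,1,2,3 \pmod 4$, respectively. At $m=2r$, their best error probability exponent is the Radon–Hurwitz number $\rho(r)\le2\log_2r+2$. Without regularity the best exponent is $m-r$, reached by a fractal mixture built from a division algebra. The obstruction returns at the endpoint: error probability $O(\sigma^{m-r})$ is attainable if and only if $r\le\rho(m-r)$.

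## I. INTRODUCTION

Source separation usually exploits a statistical difference between the mixed signals. In several applications there may be no such difference:

- *Art investigation*, where a radiograph superposes two sides of a panel painted with the same materials [1], [2].
- *Microscopy*, where objects of the same kind overlap.
- *Uncoordinated communications*, where all transmitters use the same code.

Sabetsarvestani, Renna, Kiraly and Rodrigues [1] model each source and its side information by a finite GMM. They show that the minimum mean-squared error (MMSE) can vanish with the noise only if every innovation subspace of one source meets every innovation subspace of the other trivially. Here the innovation is the part of a source that the side information does not explain.

In their application, the priors are learned from one collection of single-sided panels, which has no notion of front or back. If the two priors coincide, however, each innovation subspace is paired with itself, and the condition fails unless the side information already determines the source within each component. This leaves three questions:

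- *Number of components*: How fast can the error floor fall as the shared mixture grows?
- *Noise sensitivity*: Can a continuous mixture be separated with an error proportional to the noise?
- *Reliability*: How rare can large errors be?

### A. Contributions

For shared Gaussian mixtures of innovation rank $r$, with innovation variances bounded below and $m\ge2r$ measurements, our contributions are:

1) We find the least MMSE over $K$-component mixtures, up to constants, jointly in $K$ and $\sigma$. We also show that the best error probability exponent over arbitrary mixtures is $m-r$.
2) We find the best MMSE order over regular continuous mixtures for every $(m,r)$, and their best exponent at $m=2r$. The resulting measurement threshold also holds for smooth non-Gaussian priors.
3) We characterize, without any regularity assumption, when the error probability can be $O(\sigma^{m-r})$.

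Each converse covers every prior in its class and every decoder. Each achievability result uses a white Gaussian source with designed side information.

### B. Organization

Section II discusses earlier work. Section III gives the model and the decoder, Section IV states the results, and Section V illustrates them. Section VI concludes. Proofs are in the Appendices.

### C. Notation

We write $\|\cdot\|$ for Euclidean and operator norms, $s(A)=\min_{\|z\|=1}\|Az\|$ for the smallest singular value, $\mathbb S^{d}$ for the unit sphere of $\mathbb R^{d+1}$, and $|E|$ for Lebesgue measure. If $r$ is an odd multiple of $2^{4i+j}$ with $0\le j\le3$, the Radon–Hurwitz number is $\rho(r)=8i+2^j$. Positive constants $c,C$ may change between lines and never depend on $\sigma,\eta,\epsilon$ or $K$.

## II. RELATED WORK

### A. Guarantees for Reconstruction and Separation

The closest work is [1], which extends the reconstruction results of [3]. For a shared finite GMM with a nonzero innovation, [1, Thm. 2] shows that the MMSE does not vanish. It gives no rates and does not treat continuous mixtures. The dimension-based theory of [4] observes the sources through different matrices, which removes the symmetry considered here. Bounded noise sensitivity as a criterion follows [5].

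### B. Families of Subspaces and Matrices

Ovsienko and Tabachnikov [6] prove that $\mathbb R^n$ has a continuous fibration by pairwise skew affine $p$-planes exactly when $p\le\rho(n-p)-1$. Our regular construction uses graphs of nonsingular bilinear maps, as theirs does. Our Theorem 4 reaches the same numerical condition from a probability bound alone, with no continuity and no requirement that the subspaces fill an open set. Related invariants occur in phase retrieval [7] and in finite Grassmannian codes [8].

Matrix lattices with nonvanishing determinant come from space-time coding [9], [10], where the smallest singular value of codeword differences is a known design criterion [11]. We nest such codes over infinitely many scales to obtain one prior that works at all noise levels.

## III. SHARED PRIORS AND PROPOSED SEPARATION APPROACH

As in [1], the decoder observes

$$v=\Phi(x_1+x_2)+n,\qquad u_1=y_1+n_1,\qquad u_2=y_2+n_2. \tag{1}$$

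The noise $n_0=(n,n_1,n_2)\sim\mathcal N(0,\sigma^2I)$ is independent of the signals, and $0<\sigma\le1/2$. The matrix $\Phi\in\mathbb R^{m\times n_x}$ is fixed, with rank $m$ and $\|\Phi\|\le1$. The pairs $(x_1,y_1)$ and $(x_2,y_2)$ are independent and have the same known law, with finite second moments.

Put $x=(x_1,x_2)$. Besides the MMSE of $x$, we study

$$P_e(\sigma,\eta)=\inf_f\ \mathbb P\big(\|x-f(v,u_1,u_2)\|\ge\eta\big).$$

The tail formula for second moments gives

$$\mathrm{MMSE}\ge\int_0^\infty2\eta\,P_e(\sigma,\eta)\,d\eta. \tag{2}$$

A prior is *stable* if $\mathrm{MMSE}=O(\sigma^2)$ as $\sigma\to0$. Its *exponent* is $\liminf_{\sigma\to0}\log P_e(\sigma,1)/\log\sigma$.

### A. Shared Gaussian Mixtures

Each pair has its own label $t$, drawn from a law $\nu$ on some $\mathbb R^q$. Given $t$, the pair is Gaussian with parameters that are Borel functions of $t$. Its innovation covariance and innovation subspace are

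$$S(t)=\Sigma_x^{(t)}-\Sigma_{xy}^{(t)}\Sigma_y^{(t)\dagger}\Sigma_{yx}^{(t)},\qquad U(t)=\mathrm{Im}\,S(t).$$

We assume that $S(t)$ has rank $r\ge1$ and that its nonzero eigenvalues are at least one. This normalization rules out improving performance by shrinking the source. We consider three classes:

- $\mathcal G$ contains all such priors.
- $\mathcal G_K$ contains those with at most $K$ labels.
- $\mathcal G_{\rm reg}$ contains the *regular* priors: on some open ball, $\nu$ dominates a positive multiple of Lebesgue measure and $S(t)$ is Lipschitz.

We assume $m\ge2r$, since otherwise $P_e(\sigma,1)$ is bounded away from zero by Lemma 1 below. Throughout,

$$k=m-r\ge r.$$

### B. A Randomized Side Information Sensor

Permute coordinates so that $\Phi=[\Phi',\Phi'']$ with $\Phi'$ square and invertible. For $l=1,2$, let

$$x_l=(z_l,w_l,o_l)\sim\mathcal N(0,I_{n_x}),\qquad z_l\in\mathbb R^r,\quad w_l\in\mathbb R^k.$$

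Independently draw a sensor setting $A_l$ from a law $\mu$ on $k\times r$ matrices of norm at most one. The sensor reports its setting and $n_x-r$ linear measurements:

$$y_l=(\mathrm{vec}\,A_l,\ b_l,\ o_l),\qquad b_l=w_l-A_lz_l. \tag{3}$$

With $A_l$ as the label, the innovation covariance is the orthogonal projector onto $\{(z,A_lz,0):z\in\mathbb R^r\}$. So (3) defines a prior in $\mathcal G$, which we call the *sensor prior* of $\mu$.

### C. Separating the Signals

Write $z_+=z_1+z_2$, $w_+=w_1+w_2$ and $D=A_1-A_2$. The decoder is based on the identity

$$w_+-b_1-b_2-A_2z_+=Dz_1. \tag{4}$$

**Algorithm 1** Separation Algorithm

1. Read the noisy values $\hat A_l,\hat b_l,\hat o_l$ from $u_l$.
2. Set $(\hat z_+,\hat w_+)=\Phi'^{-1}\big(v-\Phi''(\hat o_1+\hat o_2)\big)$.
3. Set $\hat D=\hat A_1-\hat A_2$ and $\hat g=\hat w_+-\hat b_1-\hat b_2-\hat A_2\hat z_+$.
4. Compute $\hat z_1=\arg\min_z\|\hat g-\hat Dz\|^2+\sigma^2\|z\|^2$ and $\hat z_2=\hat z_+-\hat z_1$.
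5. Output $\hat x_l=(\hat z_l,\ \hat b_l+\hat A_l\hat z_l,\ \hat o_l)$.

## IV. SHARED PRIORS: LIMITS AND GUARANTEES

Our MMSE bounds involve

$$\psi_\gamma(\sigma)=\int_\sigma^1\eta\,(\sigma/\eta)^\gamma\,d\eta,$$

which is of order $\sigma$ for $\gamma=1$, of order $\sigma^2\log(1/\sigma)$ for $\gamma=2$, and of order $\sigma^2$ for $\gamma>2$. The relevant geometric quantity is

$$\theta(t,t')=\min\big\{\|\Phi(e+e')\|:\ e\in U(t),\ e'\in U(t'),\ \|e\|^2+\|e'\|^2=1\big\}.$$

Suppose that $\Phi U(t)$ and $\Phi U(t')$ are the graphs of matrices $A$ and $A'$ over the same $r$ coordinates. Taking $\Phi e=(z,Az)$ and $\Phi e'=-(z,A'z)$, and using $\|\Phi\|\le1$, gives

$$\theta(t,t')\le s(A-A'). \tag{5}$$

Two lemmas reduce separation to the geometry of a random pair of labels.

**Lemma 1.** For every $m$, every prior in $\mathcal G$ and $0<\eta\le1$,

$$P_e(\sigma,\eta)\ge\tfrac14e^{-8}\,\mathbb P\big(\theta(t_1,t_2)\le\sigma/\eta\big).$$

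*Proof.* See Appendix A. □

**Lemma 2.** Every sensor prior satisfies

$$\mathrm{MMSE}\le C\,\mathbb E\min\{1,\sigma^2/s(A_1-A_2)^2\}, \tag{6}$$

with $C$ depending only on $\Phi$ and $r$. Suppose further that, for some $\gamma>0$,

$$\mathbb P\big(s(A_1-A_2)\le\epsilon\big)\le C\epsilon^\gamma\quad\text{for all }\epsilon>0. \tag{7}$$

Then $P_e(\sigma,\eta)\le C(\sigma/\eta)^\gamma$, and the right side of (6) is at most $C\psi_\gamma(\sigma)$. Algorithm 1 achieves these bounds.

*Proof.* See Appendix B. □

### A. Finite and Arbitrary Mixtures

**Theorem 1.** Let $m\ge2r$ and $\sigma\le\eta\le1$.

(a) Every prior in $\mathcal G$ has $P_e(\sigma,\eta)\ge c(\sigma/\eta)^k$ and $\mathrm{MMSE}\ge c\,\psi_k(\sigma)$.

(b) Some prior in $\mathcal G$ has $P_e(\sigma,\eta)\le C_\gamma(\sigma/\eta)^\gamma$ for every $0<\gamma<k$, and $\mathrm{MMSE}\le C\psi_k(\sigma)$.

(c) For all $K\ge1$, with constants depending only on $\Phi$ and $r$,

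$$c\Big(\frac1K+\psi_k(\sigma)\Big)\le\inf_{\mathcal G_K}\mathrm{MMSE}\le C\Big(\frac1K+\psi_k(\sigma)\Big).$$

For $k\ge3$, the mixture achieving the upper bound can be chosen independently of $\sigma$.

*Proof.* See Appendix C. □

Thus the best exponent in $\mathcal G$ is $m-r$, and $\mathcal G$ contains a stable prior exactly when $m\ge\max\{2r,r+3\}$.

**Remark 1.** Generic subspaces, as assumed in [1], can fall far short of this. Let $U(t)$ be uniform on the Grassmann manifold. Then $A-A'$ in (5) has a density bounded below near zero, so its last column lies within $\epsilon$ of the span of the others with probability at least $c\epsilon^{k-r+1}$. By Lemma 1, the exponent is at most $m-2r+1$.

### B. Regular Priors

We need two classical invariants:

- $d_{\rm lin}$ is the largest dimension of a linear space of $k\times r$ matrices whose nonzero members are injective.
- $d_{\rm odd}$ is the largest $d$ for which there is a continuous odd map from $\mathbb S^{d-1}$ to the injective $k\times r$ matrices.

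They satisfy $d_{\rm lin}\le d_{\rm odd}\le k$, where the last inequality is the Borsuk–Ulam theorem applied to one column.

**Theorem 2.** Let $m\ge2r$ and $\sigma\le\eta\le1$. Every prior in $\mathcal G_{\rm reg}$ has $P_e(\sigma,\eta)\ge c(\sigma/\eta)^{d_{\rm odd}}$, with $c$ depending on the prior. Some prior in $\mathcal G_{\rm reg}$ has $P_e(\sigma,\eta)\le C(\sigma/\eta)^{d_{\rm lin}}$. Moreover:

(a) At $m=2r$, the best exponent in $\mathcal G_{\rm reg}$ is $\rho(r)$.

(b) The MMSE of every regular prior is at least a constant times the entry of Table I, and some regular prior attains that order.

**TABLE I: Best MMSE order for regular priors.**

| $r \bmod 4$ | $m=2r$ | $m=2r+1$ | $m\ge2r+2$ |
|---|---|---|---|
| 0 | $\sigma^2$ | $\sigma^2$ | $\sigma^2$ |
| 1 | $\sigma$ | $\sigma^2\log(1/\sigma)$ | $\sigma^2$ |
| 2 | $\sigma^2\log(1/\sigma)$ | $\sigma^2\log(1/\sigma)$ | $\sigma^2$ |
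| 3 | $\sigma$ | $\sigma^2$ | $\sigma^2$ |

In particular, a stable regular prior exists if and only if

$$m-2r\ge 0,\,2,\,2,\,1\quad\text{for}\quad r\equiv0,\,1,\,2,\,3\pmod4,\ \text{respectively}. \tag{8}$$

*Proof.* See Appendix D. □

The obstruction arises because exchanging the sources changes the sign of $A-A'$. This forces pairs of distinct labels with overlapping measured subspaces whenever the label space has enough dimensions.

**Remark 2.** The obstruction also affects finite GMMs. Draw $K$ equally weighted components independently from a regular prior. Averaged over this draw, the probability that $\theta\le\epsilon$ is at least $1/K$, and at least its value under the regular prior. For odd $r\ge3$ and $m=2r$, Lemma 1 and (10) therefore give an average MMSE of at least $c(1/K+\sigma)$. Theorem 1 attains $C(1/K+\sigma^2)$.

Replacing the subspaces by curved manifolds does not lower the threshold (8).

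**Theorem 3.** Let $m\ge2r$. Consider a shared prior with $x_1=g(z,t)$, where $(z,t)\in\mathbb R^r\times\mathbb R^q$ and $y_1$ is conditionally independent of $z$ given $t$. Suppose that, on some open ball, the law of $(z,t)$ dominates a positive multiple of Lebesgue measure, $g$ is $C^2$, and $\partial g/\partial z$ has rank $r$. Then

$$P_e(\sigma,\eta)\ge c(\sigma/\eta)^{d_{\rm odd}}\quad\text{for }\sigma\le\eta\le c\sqrt\sigma.$$

A stable prior of this form exists if and only if (8) holds.

*Proof.* See Appendix E. □

### C. Attaining the Universal Bound

Theorem 1 matches the exponent $k$, but its constant $C_\gamma$ may grow as $\gamma$ approaches $k$. The next result shows exactly when such a loss is unavoidable.

**Theorem 4.** Let $m\ge2r$. There is a prior in $\mathcal G$ with $P_e(\sigma,1)=O(\sigma^{m-r})$ if and only if $r\le\rho(m-r)$. At $m=2r$, this means $r\in\{1,2,4,8\}$.

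*Proof.* See Appendix F. □

The label law may have totally disconnected support, so topology does not apply directly. The proof magnifies the law twice. The first limit is a function of bounded variation, and the second is a linear space of injective matrices.

## V. EXAMPLE: FULLY OBSERVED IMAGE PATCHES

Take $8\times8$ patches and $\Phi=I$, as in the application of [1], so that $m=64$. Suppose that the side information leaves $r=32$ dimensions unexplained on each side.

Uniformly distributed innovation subspaces give exponent at most $1$. The best regular prior has exponent $\rho(32)=10$. The best prior in $\mathcal G$ has exponent $32$, although none has error probability $O(\sigma^{32})$.

For $6\times6$ patches and $r=18$, the difference is visible in the MMSE. The best order is $\sigma^2\log(1/\sigma)$ for regular priors and $\sigma^2$ in $\mathcal G$.

These are asymptotic statements about the model. We have not optimized constants or fitted priors to paintings.

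## VI. CONCLUSION

For shared Gaussian mixtures with normalized innovations of rank $r$ and $m\ge2r$ measurements, we have obtained:

1) The optimal MMSE order for finite, regular and arbitrary mixtures.
2) The optimal exponents at $m=2r$, namely $\rho(r)$ with regularity and $r$ without it.
3) The exact condition for attaining the universal error probability bound.

For general $m>2r$, we only locate the best exponent of regular priors between $d_{\rm lin}$ and $d_{\rm odd}$. This possible gap does not affect the MMSE results.

## APPENDIX A: PROOF OF LEMMA 1

Condition on $t_1,t_2,y_1,y_2,n_1,n_2$, and suppose that $\theta(t_1,t_2)\le\sigma/\eta$. Then $(x_1,x_2,n)$ is Gaussian with covariance $\mathrm{diag}(S(t_1),S(t_2),\sigma^2I)$, and the decoder is a function of $v$.

Let $e,e'$ attain $\theta$, and put $h=2\eta\,(e,e',-\Phi(e+e'))$. Translation by $h$ preserves $v$ and moves $x$ by $2\eta$. Hence the success set $G=\{\|x-f\|<\eta\}$ is disjoint from $G+h$.

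The vector $h$ lies in the range of the covariance, and its squared Mahalanobis norm is at most $4\eta^2+4\eta^2\theta^2/\sigma^2\le8$. The likelihood ratio of the two translates thus has second moment at most $e^8$. By Cauchy–Schwarz,

$$\mathbb P(G)^2\le e^8\,\mathbb P(G+h)\le e^8\big(1-\mathbb P(G)\big).$$

So $1-\mathbb P(G)\ge e^{-8}/4$. Averaging over the conditioning proves the lemma. □

## APPENDIX B: PROOF OF LEMMA 2

Let $R=1+\|x\|+\|n_0\|/\sigma$. This variable is independent of $(A_1,A_2)$ and has all moments finite. Its law does not depend on $\sigma$ or $\mu$.

Each estimate in steps 1 and 2 of Algorithm 1 has error at most $C\sigma R$. By (4), $\|\hat g-\hat Dz_1\|\le C\sigma R^2$. Comparing the objective of step 4 at $\hat z_1$ and at $z_1$ gives

$$\|\hat g-\hat D\hat z_1\|\le C\sigma R^2,\qquad\|\hat z_1\|\le CR^2.$$

Thus $\Delta=\hat z_1-z_1$ satisfies $\|\Delta\|\le CR^2$ and

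$$\|D\Delta\|\le\|\hat D\Delta\|+\|\hat D-D\|\,\|\Delta\|\le C\sigma R^3.$$

Every other block of $\hat x$ has error at most $\|\Delta\|+C\sigma R^3$. Since $s(D)\le2$,

$$\|\hat x-x\|\le CR^3\min\{1,\sigma/s(D)\}.$$

This proves (6). Under (7), conditioning on $R$ gives $P_e\le C(\sigma/\eta)^\gamma\,\mathbb ER^{3\gamma}$. Finally,

$$\mathbb E\min\{1,\sigma^2/s(D)^2\}=\int_0^12\eta\,\mathbb P\big(s(D)\le\sigma/\eta\big)d\eta\le\sigma^2+C\psi_\gamma(\sigma)\le C\psi_\gamma(\sigma).\quad\square$$

## APPENDIX C: PROOF OF THEOREM 1

### A. Lower Bounds

Choose measurably a unit vector $e(t)\in U(t)$ such that the first $r-1$ entries of $\Phi e(t)$ vanish. Write the other $k+1$ entries as $\lambda(t)\omega(t)$, with $\lambda(t)\in[0,1]$ and $\omega(t)\in\mathbb S^k$.

Given $t,t'$, choose a unit vector $(\alpha,\alpha')$ with $\alpha\lambda(t)=\alpha'\lambda(t')$. Testing with $\alpha e(t)$ and $-\alpha'e(t')$ gives

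$$\theta(t,t')\le\|\omega(t)-\omega(t')\|.$$

For $\epsilon\le1$, partition $\mathbb S^k$ into at most $C\epsilon^{-k}$ cells of diameter at most $\epsilon$. By Cauchy–Schwarz, two independent copies of $\omega$ share a cell with probability at least $c\epsilon^k$.

In $\mathcal G_K$, the two labels also coincide with probability at least $1/K$, and then $\theta=0$. Lemma 1 and (2) give all the lower bounds.

### B. A Matrix Lattice

The following is a real form of the cyclic division algebra construction in [9], [10]. We include a proof for completeness.

**Lemma 3.** There are $X_1,\dots,X_{k^2}\in\mathbb R^{k\times k}$ such that $|\det\sum_in_iX_i|\ge1$ for every nonzero integer vector $(n_i)$.

*Proof.* By Dirichlet's theorem, choose a prime $p\equiv1\pmod{2k}$ and a prime $\ell$ that is a primitive root modulo $p$. The degree-$k$ subfield of the $p$th cyclotomic field is real and cyclic. Let $\tau$ generate its Galois group and let $\mathcal O$ be its ring of integers. By the choice of $\ell$, the ideal $\ell\mathcal O$ is prime.

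For $a=(a_0,\dots,a_{k-1})\in\mathcal O^k\cong\mathbb Z^{k^2}$, define $X(a)$ by

$$X(a)_{i,\,i+j}=\ell^{j/k}\tau^i(a_j),\qquad0\le i,j<k,$$

with column indices taken modulo $k$. Any permutation $i\mapsto i+j_i$ has $\sum_ij_i\equiv0\pmod k$. The Leibniz expansion therefore gives $\det X(a)\in\mathcal O$ and

$$\det X(a)\equiv\prod_i\tau^i(a_0)\pmod{\ell\mathcal O}.$$

Applying $\tau$ to the expansion shifts both row and column indices by one, which preserves the determinant. Hence $\det X(a)\in\mathbb Z$. It is nonzero if $a_0\notin\ell\mathcal O$.

If $a_0\in\ell\mathcal O$, then

$$X(a)=X(a_1,\dots,a_{k-1},a_0/\ell)\,\ell^{1/k}P,$$

where $P$ is the cyclic shift matrix. Every $k$ such steps divide all coefficients by $\ell$. For $a\ne0$ we therefore reach the previous case after finitely many steps. Take the $X_i$ to be the images of a $\mathbb Z$-basis of $\mathcal O^k$. □

### C. Upper Bounds

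For $k\le2$, take $t$ uniform on the unit ball of $\mathbb R$ or $\mathbb C$. Let $A$ consist of the first $r$ columns of the real matrix of multiplication by $t$. Then (7) holds with $\gamma=k$.

For $k\ge3$, put $c_0=2\sum_i\|X_i\|\ge2$ and

$$\mathcal C_j=\Big\{(c_0j)^{-1}\sum_in_iX_i:\ n_i\in\{0,\dots,j-1\}\Big\},\qquad j\ge1.$$

This set has $j^{k^2}$ elements, each of norm at most $1/2$. A nonzero difference $M$ has $\|M\|\le1$, so $s(M)\ge|\det M|\ge(c_0j)^{-k}$.

Set $\delta_j=(4c_0^k)^{-j}(j!)^{-k}$ for $j\ge0$. Let $A$ consist of the first $r$ columns of

$$\sum_{j\ge1}\delta_{j-1}Y_j,$$

where the digits $Y_j$ are independent and uniform on $\mathcal C_j$. Since $\delta_j\le\delta_{j-1}/4$, we have $\|A\|\le1$.

Deleting columns cannot decrease $s$. So if two digit sequences first differ at position $j$, then

$$s(A_1-A_2)\ge\delta_{j-1}(c_0j)^{-k}-\sum_{i\ge j}\delta_i\ge4\delta_j-\tfrac43\delta_j>\delta_j.$$

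For $\delta_{j+1}<\epsilon\le\delta_j$, the event $s(A_1-A_2)\le\epsilon$ thus forces the first $j$ digits to agree. Consequently,

$$\frac{\mathbb P(s(A_1-A_2)\le\epsilon)}{\epsilon^\gamma}\le(4c_0^k)^{\gamma(j+1)}(j+1)^{k\gamma}(j!)^{-k(k-\gamma)}.$$

The right side is bounded in $j$ when $\gamma<k$. So (7) holds for all $0<\gamma<k$, including $\gamma=5/2$. Lemma 2 now proves (b) for every $k$.

For (c), draw $A^{(1)},\dots,A^{(K)}$ independently from the law just constructed, and write $s_{ij}=s(A^{(i)}-A^{(j)})$. By Lemma 2,

$$\mathbb E\,\frac1{K^2}\sum_{i,j}\min\{1,\sigma^2/s_{ij}^2\}\le\frac1K+C\psi_k(\sigma).$$

Choose a realization meeting this bound, and apply (6) to its empirical law.

For $k\ge3$, condition (7) with $\gamma=5/2$ gives $\mathbb Es_{12}^{-2}<\infty$. We may instead choose a realization with $K^{-2}\sum_{i\ne j}s_{ij}^{-2}\le C$, which serves every $\sigma$. □

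## APPENDIX D: PROOF OF THEOREM 2

### A. Unavoidable Overlaps

**Lemma 4.** Let $H$ be a continuous map from an open ball $\mathcal B\subset\mathbb R^q$ to $\mathbb R^{m\times r}$, and let

$$Z=\{(t,t')\in\mathcal B^2:\ \mathrm{rank}\,[H(t),H(t')]<2r\}.$$

For all small $\epsilon$, the set $\mathcal B^2$ contains disjoint balls of radius $\epsilon$, centred on $Z$, with total volume at least $c\epsilon^{d_{\rm odd}}$.

*Proof.* Write $d=d_{\rm odd}$. If $H$ has rank below $r$ everywhere, then $Z=\mathcal B^2$ and the claim is immediate.

Otherwise, shrink $\mathcal B$ so that a fixed set of $r$ rows forms an invertible block $H_1(t)$. Let $H_2(t)$ be the remaining rows and put $A=H_2H_1^{-1}$. Then $(t,t')\in Z$ exactly when $A(t)-A(t')$ is not injective.

Translate and rescale so that $\mathcal B=\{\|t\|<4\}$, and let $Z_0$ be the part of $Z$ with $\|t\|,\|t'\|\le3$. It suffices to prove

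$$|\{\omega:\mathrm{dist}(\omega,Z_0)\le3\epsilon\}|\ge c\epsilon^d. \tag{9}$$

Indeed, a maximal $2\epsilon$-separated subset of $Z_0$ gives disjoint open $\epsilon$-balls whose fivefold enlargements cover this set.

If $q\le d$, then (9) holds because $Z_0$ contains the diagonal.

If $q>d$, fix $\|p\|\le1$ and $\lambda\in[1,2]$. The map

$$u\mapsto A(p+\lambda u)-A(p-\lambda u)$$

is continuous and odd on $\mathbb S^{q-1}$. By the definition of $d$, the set where its value is not injective meets every great $d$-sphere. The $\epsilon$-neighbourhood of this set thus occupies a fraction at least $c\epsilon^d$ of each great $d$-sphere. Averaging over rotations gives the same fraction of $\mathbb S^{q-1}$, uniformly in $p$ and $\lambda$.

For $u$ in that neighbourhood, $(p+\lambda u,p-\lambda u)$ is within $3\epsilon$ of $Z_0$. Integrating over $p$ and $\lambda$ gives (9). □

### B. Error Probability Bounds

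For a regular prior, choose a constant $n_x\times r$ matrix $E$ such that $J(t)=S(t)E$ is injective at the centre of the ball of regularity. On a smaller ball, $J$ is Lipschitz, its columns span $U(t)$, and $s(J(t))\ge c$. Apply Lemma 4 to $H=\Phi J$.

At the centre of each resulting ball, $[H(t),H(t')]$ has a unit null vector $(h,h')$. Testing $\theta$ with $J(t)h$ and $J(t')h'$ gives $\theta\le C\epsilon$ throughout that ball. Hence

$$\mathbb P(\theta\le\epsilon)\ge c\epsilon^{d_{\rm odd}} \tag{10}$$

for small $\epsilon$, and by monotonicity for all $\epsilon\le1$. Lemma 1 gives the lower bound.

For the upper bound, let $L:\mathbb R^{d_{\rm lin}}\to\mathbb R^{k\times r}$ be linear with $L(t)$ injective for $t\ne0$. By compactness and scaling, we may assume

$$c\|t\|\le s(L(t))\le\|L(t)\|\le\|t\|.$$

Take $t$ uniform on the unit ball and $A=L(t)$. The sensor prior is regular with label $t$, and satisfies (7) with $\gamma=d_{\rm lin}$. Lemma 2 applies.

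### C. Evaluation of the Invariants

We use three classical facts; see [12, Ch. 12].

1. Polynomial multiplication gives $d_{\rm lin}\ge k-r+1$.
2. If $k=r$, then $d_{\rm lin}=d_{\rm odd}=\rho(r)$. The lower bound is the Hurwitz–Radon construction. For the upper bound, an odd map $\mathbb S^{d-1}\to GL_r(\mathbb R)$ trivializes the sum of $r$ tautological line bundles over $\mathbb{RP}^{d-1}$. Adams' computation of the real K-theory of projective space [13, Thm. 7.4] then gives $d\le\rho(r)$.
3. The Stiefel–Hopf condition [14] states that $\binom ki$ is even whenever $k-r<i<d_{\rm odd}$.

Fact 2 proves (a).

By (2) and Lemma 2, the best MMSE order lies between $\psi_{d_{\rm odd}}$ and $\psi_{d_{\rm lin}}$. Fact 2 gives the first column of Table I, and Fact 1 gives the last.

It remains to treat $k=r+1$. If $r\equiv0$ or $3\pmod4$, then $d_{\rm lin}\ge4$, by appending a zero row to, or deleting a column from, the square matrices of Fact 2. If $r\equiv1$ or $2\pmod4$, then $\binom{r+1}2$ is odd, so Facts 1 and 3 give $d_{\rm lin}=d_{\rm odd}=2$. □

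## APPENDIX E: PROOF OF THEOREM 3

Put $J=\partial g/\partial z$, and shrink the ball so that $J$ is Lipschitz and $s(J)\ge c$. Apply Lemma 4 to $H=\Phi J$, as a function of $(z,t)$. Use $\epsilon=\epsilon_0\sigma/\eta$, where $\epsilon_0$ is a small constant.

Fix one of the resulting balls and a unit null vector $(h_1,h_2)$ at its centre. Consider the translation

$$(z_1,t_1,z_2,t_2)\mapsto(z_1+\lambda h_1,\,t_1,\,z_2+\lambda h_2,\,t_2),\qquad\lambda=C_1\eta.$$

When $\eta\le c\sqrt\sigma$, we have $\lambda\le\epsilon/2$. The translation then maps the concentric ball of half the radius into the full ball.

Along the segment, $J$ differs by $O(\epsilon)$ from its value at the centre. For $\epsilon_0$ small and $C_1$ large, the translation therefore moves $x$ by at least $2\eta$. It moves $\Phi(x_1+x_2)$ by at most $C\lambda\epsilon\le C\sigma$, and leaves the conditional law of $(u_1,u_2)$ unchanged.

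The two observation laws thus have total variation distance at most $1-c$. For any decoder, the two conditional error probabilities sum to at least $c$. Integrating over the half-radius ball and summing over the disjoint balls gives $P_e\ge c\epsilon^{d_{\rm odd}}$.

If (8) fails, then $d_{\rm odd}\le2$. Integrating (2) over $[\sigma,c\sqrt\sigma]$ gives $\mathrm{MMSE}\ge c\sigma^2\log(1/\sigma)$ for small $\sigma$.

If (8) holds, the regular sensor prior of Appendix D is stable. It has the required form, with $z=z_1$ and with $t$ comprising its label, $b_1$ and $o_1$. □

## APPENDIX F: PROOF OF THEOREM 4

### A. Reduction to a Rigidity Lemma

A linear map $L:\mathbb R^k\to\mathbb R^{k\times r}$ has $L(h)$ injective for all $h\ne0$ exactly when $h\mapsto L(h)z$ is invertible for all $z\ne0$. By Fact 2 of Appendix D, $d_{\rm lin}=k$ is therefore equivalent to $r\le\rho(k)$. Sufficiency follows from Theorem 2.

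Conversely, suppose that $P_e(\sigma,1)=O(\sigma^k)$. Lemma 1 gives $\mathbb P(\theta\le\epsilon)\le C\epsilon^k$ for all $\epsilon>0$. In particular, $\Phi$ is almost surely injective on $U(t)$.

There is then a set of labels of positive probability on which $\Phi U(t)$ is the graph of a uniformly bounded matrix $A(t)$ over a fixed set of $r$ coordinates. Condition both labels on this set and use (5). Necessity now follows from the next lemma.

**Lemma 5.** Let $A,B$ be bounded, independent, identically distributed $k\times r$ matrices. If $\mathbb P(s(A-B)\le\epsilon)\le C\epsilon^k$ for all $\epsilon>0$, then $d_{\rm lin}=k$.

### B. Proof of Lemma 5

The repeated magnification is in the spirit of tangent measures [15]. Step 4 uses the difference-quotient criterion of [16], and we include the short argument needed.

*Step 1: The law is carried by a graph.* For each unit vector $z$, we have $\mathbb P(\|Az-Bz\|\le\epsilon)\le C\epsilon^k$. So the convolutions of the law of $Az$ with normalized indicators of small balls are bounded in $L^2$. It follows that $Az$ has a density $f_z$.

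Now let $z$ be uniform on $\mathbb S^{r-1}$ and independent of $A,B$. Choose $f_z(a)$ and $F_z(a)=\mathbb E[A\mid z,Az=a]$ jointly measurable in $(z,a)$.

For a fixed matrix $M$ with top right singular vector $z_0$, we have $\|Mz\|\ge\|M\|\,|z_0^Tz|$. Hence

$$\|M\|\ \mathbb P(\|Mz\|<\epsilon)\le C\epsilon\,\mathbf 1\{s(M)<\epsilon\}.$$

Applying this to $M=A-B$ gains one power of $\epsilon$:

$$\mathbb E\big[\|A-B\|\,\mathbf 1\{\|Az-Bz\|<\epsilon\}\big]\le C\epsilon^{k+1}. \tag{11}$$

Jensen's inequality in $B$ gives

$$\mathbb E\Big\|\int_{\|b-Az\|<\epsilon}\big(A-F_z(b)\big)f_z(b)\,db\Big\|\le C\epsilon^{k+1}.$$

Divide by the volume of the ball and let $\epsilon\to0$. By Lebesgue differentiation and Fatou's lemma, $f_z(Az)\|A-F_z(Az)\|=0$ almost surely. Since $f_z(Az)>0$ almost surely, $A=F_z(Az)$ almost surely.

Choose $\lambda>0$ such that $\mathcal E=\{(z,a):f_z(a)\ge\lambda\}$ has positive measure. This measure is finite. Denote the sections of $\mathcal E$ by $E_z$, and define

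$$\kappa_\epsilon(h,M)=\epsilon^{-k-1}\|M\|\,\mathbf 1\{\|h\|<\epsilon\}+\epsilon^{-k}\,\mathbf 1\{s(M)<\epsilon\}.$$

By (11) and the hypothesis, for every $\epsilon>0$,

$$\mathbb E_z\iint_{E_z\times E_z}\kappa_\epsilon\big(a-b,\,F_z(a)-F_z(b)\big)\,da\,db\le C. \tag{12}$$

*Step 2: First magnification.* Let $Q\subset\mathbb R^k$ be the open ball of diameter one centred at the origin. Draw $(z,a)$ uniformly from $\mathcal E$. For integers $N,j\ge1$, put

$$Q_N=\{h\in Q:a+h/N\in E_z\},\qquad G_N(h)=N\,F_z(a+h/N),$$

$$T_{N,j}=\iint_{Q_N\times Q_N}\kappa_{1/j}\big(h-h',\,G_N(h)-G_N(h')\big)\,dh\,dh'.$$

The density theorem gives $|Q\setminus Q_N|\to0$ almost surely.

We have $\kappa_\epsilon(Nh,NM)=N^{-k}\kappa_{\epsilon/N}(h,M)$. Changing variables to $b=a+h/N$ and $b'=a+h'/N$ contributes a factor $N^{2k}$. For fixed $b,b'$, the admissible $a$ have measure at most $N^{-k}|Q|$. Thus (12) gives $\mathbb ET_{N,j}\le C$, uniformly in $N$ and $j$.

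Along a subsequence, the random sequences $(|Q\setminus Q_N|,T_{N,1},T_{N,2},\dots)$ converge in law in the compact metrizable space $[0,\infty]^{\mathbb N}$. The limit $(0,T_1,T_2,\dots)$ has $\mathbb ET_j\le C$. By Fatou's lemma, the support of its law contains a point $(0,\xi_1,\xi_2,\dots)$ with

$$\xi_j<\infty\ \text{ for all }j,\qquad\liminf_j\xi_j<\infty.$$

Every neighbourhood of this point has positive probability for large $N$ in the subsequence. We can therefore select deterministic realizations, along a further subsequence, such that

$$|Q\setminus Q_N|\to0,\qquad T_{N,j}\to\xi_j\ \text{ for every }j.$$

*Step 3: Compactness.* Subtract from $G_N$ its mean over $Q_N$, which does not change $T_{N,j}$, and set $G_N=0$ outside $Q_N$. Since $T_{N,1}$ is bounded and $Q$ has diameter one, $(G_N)$ is bounded in $L^1$.

For fixed $j$ and large $N$, let $G_N^j(h)$ be the average of $G_N$ over $Q_N\cap\{h':\|h'-h\|<1/j\}$. The numerators of these averages are convolutions of $G_N$ with one fixed indicator function. They are precompact in $L^1$ by the Kolmogorov–Riesz criterion. The denominators converge uniformly on $Q$ to a function bounded below by $cj^{-k}$. Hence $(G_N^j)_N$ is precompact in $L^1(Q)$.

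The first term of $\kappa$ gives

$$\limsup_N\int_{Q_N}\|G_N-G_N^j\|\le C\xi_j/j,$$

which is arbitrarily small for suitable $j$. So $(G_N)$ is precompact for convergence in measure.

Pass to a subsequence with $G_N\to G$ and $\mathbf 1_{Q_N}\to1$ almost everywhere. Since $\kappa$ is lower semicontinuous in $M$, Fatou's lemma gives $G\in L^1(Q)$ and

$$\iint_{Q\times Q}\kappa_{1/j}\big(h-h',\,G(h)-G(h')\big)\,dh\,dh'\le\xi_j. \tag{13}$$

*Step 4: Second magnification.* From now on, let $\epsilon=1/j\to0$ along indices where $\xi_j$ is bounded. Let $\phi_\epsilon$ be a standard mollifier supported in the $\epsilon$-ball. Since $\int\nabla\phi_\epsilon=0$, at points farther than $\epsilon$ from the boundary of $Q$ we have

$$\|\nabla(G*\phi_\epsilon)(h)\|\le C\epsilon^{-k-1}\int_{\|h'-h\|<\epsilon}\|G(h')-G(h)\|\,dh'.$$

By the first term in (13), these gradients are locally bounded in $L^1$. Therefore $G$ has locally bounded variation.

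The Calderón–Zygmund theorem [17, Thm. 3.83] states that such a function is differentiable in the mean almost everywhere. That is, for almost every $h$ there is a linear map $L_h:\mathbb R^k\to\mathbb R^{k\times r}$ such that

$$\frac{G(h+\epsilon u)-G(h)}{\epsilon}\longrightarrow L_h(u)\quad\text{locally in }L^1(du).$$

Substitute $h'=h+\epsilon u$ in the second term of (13). Local convergence in measure and Fatou's lemma give

$$\int_Q\big|\{u\in\mathbb R^k:\ s(L_h(u))<1\}\big|\,dh<\infty.$$

Fix an $h$ at which the integrand is finite. Suppose that $L_h(u_0)$ is not injective for some $u_0\ne0$. Then the Lipschitz function $s\circ L_h$ vanishes on the line $\mathbb Ru_0$, so it is below one on a tube of infinite volume. This is a contradiction.

Hence $L_h(u)$ is injective for every $u\ne0$, and $d_{\rm lin}=k$. □
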